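# On equivalent representations of models with dependent inputs: two output values versus three

Claude

*Autonomous unpublished manuscript*

**Abstract:** An equivalent representation of a model with $d$ dependent inputs is a function of independent variables that reproduces the distribution of the output conditional on a subset of inputs. Lamboni covers all subsets with $R_{\min}$ representations, a product of central binomial coefficients. We determine how far this number can be lowered when representations may have any form and may depend on the model. For a two-valued output, one representation suffices under every input distribution. It has $2^d-1$ inputs, which is optimal in the worst case. For three-valued outputs, no worst-case improvement is possible: for all block sizes, we construct Gaussian inputs and a model that needs $R_{\min}$ representations. Finally, suppose that only the first-order covariance matrices of $n$ outputs must be reproduced, up to $\varepsilon$ times the output covariance. For fixed $n$, the worst-case number over all $d$ is then of order $\varepsilon^{-\lfloor n^2/4\rfloor}$, up to a logarithmic factor for odd $n$.

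**Keywords and phrases:** Dependent inputs, Equivalent representations, Generalized sensitivity indices, Joint measurability, Skorokhod embedding.

## 1. Introduction

A common way of performing sensitivity analysis with dependent inputs is to rewrite the model as a function of independent variables. Mara et al. ([16]) use one Rosenblatt transform per input, and Lamboni and Kucherenko ([15]) use dependency models to treat multivariate outputs. Two-valued outputs are of particular interest, as they indicate failure in reliability analysis ([10]).

Lamboni ([14]) extends the approach to every subset of inputs. He calls a function of independent variables an equivalent representation regarding $\mathbf X_u$ if it yields the distribution of $f(\mathbf X)$ given $\mathbf X_u$ through some of its own inputs. For independent blocks of $d_2,\ldots,d_K$ dependent inputs, his Theorem 1 gives

$$R_{\min}=\prod_{k=2}^K\binom{d_k}{\lfloor d_k/2\rfloor}\tag{1}$$

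as the minimal number of representations covering all subsets. The argument counts orderings of the inputs, so it concerns only representations built from triangular dependency functions. Recent work on such transforms asks when they are invariant under reordering ([7]). To our knowledge, it has remained open whether (1) is forced by the conditional distributions of a scalar output.

In this paper, we keep the defining property of an equivalent representation and drop the restriction on its form. The worst-case number of representations is then exactly $1$ for outputs with two values, and exactly $R_{\min}$ for outputs with three values.

The closest ideas come from the comparison of experiments ([3]). The Blackwell order is a lattice for two states and is not one for more states ([2]). Posterior distributions that can be realized together have been studied for arbitrary signals ([1]), independent signals ([11]) and nested signals ([4]). Here the signals are overlapping groups of independent variables. Our constructions use the Skorokhod embedding ([8]), masking by modular sums, a Gaussian version of polynomial secret sharing ([18]) and Stein's equation ([19]). Our lower bounds use the notion of joint measurability from quantum theory ([6, 12]).

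Section 2 defines representations of any form. In Section 3, we construct a single representation for two-valued outputs and show that its number of inputs is optimal in the worst case. Section 4 gives models that need $R_{\min}$ representations, and Section 5 deals with approximate representations. Section 6 contains two test cases, and Section 7 concludes.

### General notation

We write $[d]:=\{1,\ldots,d\}$, $\mathbf X_u:=(X_j,\ j\in u)$, and $\overset d=$ for equality in distribution. We use $\mathbb V$ for the variance or covariance matrix, $\preceq$ for the Loewner order, $\|\cdot\|$ for the operator norm and $\mathcal I$ for the identity matrix. A model is a measurable function $f:\mathbb R^d\to\mathbb R^n$. When $f(\mathbf X)$ is square-integrable, we set

$$\Sigma:=\mathbb V[f(\mathbf X)],\qquad \Sigma_u:=\mathbb V\big[\mathbb E[f(\mathbf X)\mid\mathbf X_u]\big].$$

The two types of first-order dependent generalized sensitivity indices (dGSIs) of [14] are $\operatorname{Tr}(\Sigma_u)/\operatorname{Tr}(\Sigma)$ and $\|\Sigma_u\|_F/\|\Sigma\|_F$. For $n=1$, both are denoted by $dS_u$.

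## 2. Equivalent representations of any form

This section fixes the objects to be counted. As in [14], the inputs are organized in blocks.

(A1): $[d]$ is partitioned into blocks $b_1,\ldots,b_K$, and $\mathbf X_{b_1},\ldots,\mathbf X_{b_K}$ are independent. The block $b_1$ contains $d_1\ge0$ independent inputs. For $k\ge2$, the block $b_k$ contains $d_k\ge2$ dependent inputs.

A *representation* is a measurable function $g(\mathbf Z)$ of finitely many independent inputs $\mathbf Z=(Z_1,\ldots,Z_m)$. We allow each $Z_i$ to be a random vector, since any random vector can be generated from one uniform variable. Let $Q_u(\mathbf x_u,\cdot)$ be the distribution of $f(\mathbf X)$ given $\mathbf X_u=\mathbf x_u$.

**Definition 1** A representation $g(\mathbf Z)$ is an *equivalent representation of $f$ regarding $\mathbf X_u$*, or *serves $u$*, if there are $A\subseteq[m]$ and a measurable map $\phi$ such that

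$$\phi(\mathbf Z_A)\overset d=\mathbf X_u,\qquad \mathbb P\big(g(\mathbf Z)\in\cdot\mid\mathbf Z_A\big)=Q_u\big(\phi(\mathbf Z_A),\cdot\big)\quad\text{a.s.}$$

We use $R(f,\mathbf X)$ for the least number of representations that together serve all $u\subseteq[d]$.

If $g$ serves $u$, then $g(\mathbf Z)\overset d=f(\mathbf X)$. For square-integrable outputs, we also have $\mathbb V[\mathbb E[g\mid\mathbf Z_A]]=\Sigma_u$. Moreover, $h\circ g$ serves $u$ for the model $h\circ f$, whatever the measurable function $h$.

The construction of [14] satisfies Definition 1. Indeed, order each block and generate it by the conditional quantile transform. The resulting representation serves every $u$ that meets each dependent block in an initial segment. The subsets of $b_k$ are covered by $\binom{d_k}{\lfloor d_k/2\rfloor}$ chains ([5]), so (A1) gives

$$R(f,\mathbf X)\le R_{\min}.\tag{2}$$

**Remark 1** Definition 1 allows more representations than are used in [14]. The function $g$ may be tailored to $f$. The copies $\phi(\mathbf Z_A)$ attached to different subsets need not be parts of one copy of $\mathbf X$. The construction of Section 3 uses this freedom, and the lower bounds hold in spite of it.

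The map $\phi$ will always be obtained as follows.

**Lemma 1** Assume that $Q_u(\mathbf x_u,\cdot)=\Lambda(q(\mathbf x_u),\cdot)$ for a kernel $\Lambda$ and a measurable, vector-valued map $q$. Let $M$ and $V$ be independent functions of $\mathbf Z_A$, with $M\overset d=q(\mathbf X_u)$ and $V\sim\mathcal U(0,1)$. If the distribution of $g(\mathbf Z)$ given $\mathbf Z_A$ is $\Lambda(M,\cdot)$, then $g$ serves $u$.

**Proof.** Use $V$ to sample $\phi$ from the distribution of $\mathbf X_u$ given $q(\mathbf X_u)=M$ ([13]). Then $\phi\overset d=\mathbf X_u$ and $q(\phi)=M$ a.s. □

## 3. Models with two output values

This section shows that (1) drops to one for indicator outputs, with no assumption on the inputs. Let $\mathcal S$ be the family of the $2^d-1$ proper subsets of $[d]$, including $\emptyset$.

**Theorem 1** Let $\mathbf X$ have any distribution, and let $f$ take values in $\{0,1\}$. Then $R(f,\mathbf X)=1$.

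More precisely, there is a representation $g(Z_v,\ v\in\mathcal S)$ that serves every $u\subseteq[d]$ with $A=\mathcal S\setminus\{u\}$.

**Proof.** See Appendix A. □

Thus, conditioning $f$ on $\mathbf X_u$ amounts to freezing every input of $g$ except $Z_u$. For a non-constant output and $u\in\mathcal S$, the total Sobol' index of the single input $Z_u$ equals $1-dS_u$.

The proof realizes all the conditional probabilities as values of one martingale at different stopping times. The order of these times is random. Each step of the martingale is then driven by a variable that is hidden exactly from the subsets that have already stopped.

The number of inputs cannot be reduced, even by using several representations.

**Proposition 1** For every $d$, there is a distribution on $\{-1,0,1\}^d$ with the following property. Any representations of $f(\mathbf x)=\mathbb 1\{x_1+\cdots+x_d>0\}$ that together serve all subsets have at least $2^d-1$ inputs in total.

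**Proof.** See Appendix B. □

## 4. Models with two outputs or three output values

This section shows that (2) is sharp as soon as a third output value is allowed. The obstruction is already visible in the first-order covariances.

### 4.1. Compatible covariances

**Definition 2** A set of symmetric matrices is *$\Sigma$-compatible* if there are finitely many matrices $G_i\succeq0$ with $\sum_iG_i=\Sigma$ such that each member of the set equals $\sum_i\theta_iG_i$ for some $\theta_i\in[0,1]$.

For $\Sigma=\mathcal I$, this is joint measurability of binary quantum measurements by a measurement with finitely many outcomes ([12]). For a finite set, we may take all $\theta_i\in\{0,1\}$. To see this, cut $[0,1]$ at the values of $\theta_i$ that occur, and split $G_i$ in the same proportions.

**Proposition 2**

(i) A finite set of matrices is $\Sigma$-compatible if and only if there is a representation with $\mathbb V[g]=\Sigma$ such that each member equals $\mathbb V[\mathbb E[g\mid\mathbf Z_A]]$ for some $A$.

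(ii) If $\mathbf X$ is Gaussian and $f$ is linear, one representation can serve a family $\mathcal F$ of subsets if and only if $\{\Sigma_u:u\in\mathcal F\}$ is $\Sigma$-compatible. In particular, $R(f,\mathbf X)=1$ for such models when $n=1$.

For a real-valued model $h$, put $D_u(h):=\mathbb V[\mathbb E[h(\mathbf X)\mid\mathbf X_u]]$.

**Lemma 2** Let $f=(f_1,f_2)$ be square-integrable. If one representation serves both $u$ and $v$, then for all $s,t\in\mathbb R$,

$$(s-t)^2\big(D_u(f_1)+D_v(f_1)-\mathbb V[f_1]\big)\le\Big(\sqrt{D_u(f_2-sf_1)}+\sqrt{D_v(f_2-tf_1)}\Big)^2.\tag{3}$$

**Proofs.** See Appendix C. □

### 4.2. Models that need $R_{\min}$ representations

Consider block sizes as in (A1) with $K\ge2$, and integers $1\le p_k<d_k$. Let $\mathcal M$ be the family of subsets that avoid $b_1$ and contain exactly $p_k$ elements of $b_k$ for $k=2,\ldots,K$.

**Theorem 2** There is a non-degenerate Gaussian vector $\mathbf X$ satisfying (A1) with these block sizes, together with the following models:

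(i) a polynomial model of degree $K-1$ with two outputs;

(ii) a model $f$ with values in $\{-1,0,1\}$.

For each of them, no representation serves two distinct members of $\mathcal M$. Moreover:

(iii) there is $\eta>0$ such that the same holds for every real-valued model $\tilde f$ with $\mathbb P(|\tilde f(\mathbf X)-f(\mathbf X)|\ge1/2)<\eta$. Some of these models are polynomials.

In particular, for $p_k=\lfloor d_k/2\rfloor$, all these models need exactly $R_{\min}$ representations.

**Proof.** See Appendix D. □

With one dependent block, the model in (i) is linear. Hence linear Gaussian models show a similar jump: one representation suffices for one output, while two outputs may need $R_{\min}$.

**Remark 2** For subsets having at most $p_k$ inputs in each block $b_k$, Theorem 1(ii) of [14] gives the number $\max_k\binom{d_k}{p_k}$. Theorem 2 shows that $\prod_k\binom{d_k}{p_k}$ representations may be needed, so the maximum is not sufficient in general.

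## 5. Approximate representations of multivariate outputs

Theorem 2 concerns exact representations. This section measures what remains of the obstruction when the first-order covariances are needed only to a given accuracy.

**Definition 3** A representation *serves $u$ with accuracy $\varepsilon$* if $\mathbb V[g]=\Sigma$ and, for some $A$,

$$-\varepsilon\Sigma\preceq\mathbb V\big[\mathbb E[g\mid\mathbf Z_A]\big]-\Sigma_u\preceq\varepsilon\Sigma.$$

Both types of first-order dGSIs are then reproduced within $\varepsilon$. For the second type, this follows from $\|\Sigma^{1/2}\Delta\Sigma^{1/2}\|_F\le\|\Delta\|\,\|\Sigma\|_F$.

Let $R_n(\varepsilon)$ be the worst-case number of representations needed to serve all subsets with accuracy $\varepsilon$. The worst case is over all $d$, all input distributions and all square-integrable models with $n$ outputs. Proposition 2(i) gives $R_1(\varepsilon)=1$.

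**Theorem 3** For each $n\ge2$, there are constants $c_n,C_n>0$ such that, for $0<\varepsilon\le1/4$,

$$c_n\,\varepsilon^{-\lfloor n^2/4\rfloor}\le R_n(\varepsilon)\le C_n\,\varepsilon^{-\lfloor n^2/4\rfloor}\times\begin{cases}1&\text{if $n$ is even,}\\ \log(1/\varepsilon)&\text{if $n$ is odd.}\end{cases}$$

The lower bound already holds for linear models with non-degenerate Gaussian inputs.

**Proof.** See Appendix E. □

For two outputs, the order is therefore exactly $1/\varepsilon$.

## 6. Analytical test cases

### 6.1. Linear function ($d=3$, $n=1$)

Section 6.1 of [14] treats $f(\mathbf X)=X_1+X_2+X_3$, with centered correlated Gaussian inputs, by means of three representations. Sort the eight indices $dS_u$ as $0=c_0\le c_1\le\cdots\le c_7=1$. Take independent standard Gaussian variables $Z_1,\ldots,Z_7$ and an independent uniform variable $Z_0$, and set

$$g(\mathbf Z)=\sqrt{\Sigma}\,\sum_{i=1}^7\sqrt{c_i-c_{i-1}}\;Z_i.$$

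If $dS_u=c_j$, then $g$ serves $u$ with $A=\{0,\ldots,j\}$ by Lemma 1. One representation is therefore enough.

### 6.2. Two correlated pairs ($d=4$, $n=4$)

Let $f(\mathbf X)=\mathbf X$, where $(X_1,X_2)$ and $(X_3,X_4)$ are independent Gaussian pairs with correlation $\rho$, $0<|\rho|<1$. The matrices $\Sigma^{-1/2}\Sigma_u\Sigma^{-1/2}$ are orthogonal projections.

If two projections $P,Q$ are $\mathcal I$-compatible, then $P=G+G'$ with $0\preceq G\preceq Q$ and $0\preceq G'\preceq\mathcal I-Q$. Thus $QP=G$ is symmetric, and $P,Q$ commute. Within each pair, the two single inputs give lines whose angle has cosine $|\rho|$, so their projections do not commute. Hence $\{1,3\},\{1,4\},\{2,3\},\{2,4\}$ need four representations, whereas the maximum in Remark 2 equals two.

## 7. Conclusion

When equivalent representations may have any form, the worst-case number needed for all subsets of inputs is one for two-valued outputs and $R_{\min}$ for three-valued outputs. For first-order covariances at a fixed accuracy, it is bounded in terms of the number of outputs alone.

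These are existence results. The representation of Theorem 1 is built from the distributions of the conditional probabilities, so it does not by itself save model runs. We make no claim that it reproduces the total dGSIs of [14], which are defined through the chosen dependency functions. It remains open whether Theorem 3 needs the logarithm for odd $n$, and whether Theorem 2 holds with well-conditioned covariance matrices.

## Appendix A Proof of Theorem 1

Put $N:=2^d-1$, $p:=\mathbb P(f(\mathbf X)=1)$ and $q_u(\mathbf x_u):=Q_u(\mathbf x_u,\{1\})$. The distribution $\mu_u$ of $q_u(\mathbf X_u)$ is carried by $[0,1]$ and has mean $p$.

**Step 1: one martingale for all subsets.** Let $B$ be a Brownian motion started at $p$, and let $\tau$ be its hitting time of $\{0,1\}$. The Skorokhod embedding theorem ([8]) states that every distribution with mean $p$ and finite variance is the distribution of $B$ at an integrable stopping time of its own filtration. Choose such a time $\tau_u$ for each $\mu_u$, $u\in\mathcal S$, with $\tau_\emptyset=0$.

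We may assume $\tau_u\le\tau$. Indeed, $B_{\tau\wedge\tau_u}$ is a conditional expectation of $B_{\tau_u}\in[0,1]$. On $\{\tau<\tau_u\}$ it equals $0$ or $1$, which forces $B_{\tau_u}=B_\tau$ there. So $\tau_u$ can be replaced with $\tau\wedge\tau_u$.

List $\mathcal S$ as $U_1,\ldots,U_N$ by increasing $\tau_u$, breaking ties by a fixed order that starts with $\emptyset$. The $k$-th smallest time $\tau_{(k)}$ is a stopping time. Define

$$M_k:=B_{\tau_{(k)}},\qquad W_k:=(U_k,M_k)\quad(k\le N),\qquad W_{N+1}:=B_\tau\in\{0,1\}.$$

The variables $W_1,\ldots,W_k$ are known at time $\tau_{(k)}$, so optional stopping gives

$$\mathbb E[W_{N+1}\mid W_1,\ldots,W_k]=M_k.\tag{4}$$

If $\kappa(u)$ is the index with $U_{\kappa(u)}=u$, then

$$M_{\kappa(u)}\sim\mu_u.\tag{5}$$

Both properties depend only on the distribution of the sequence $(W_k)$.

The first term $W_1=(\emptyset,p)$ is deterministic. By the regression representation of a finite sequence ([17]), there are measurable maps $r_k$ such that the recursion

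$$W_{k+1}=r_k(W_1,\ldots,W_k,V_k),\qquad k=1,\ldots,N,\tag{6}$$

reproduces this distribution whenever $V_1,\ldots,V_N$ are independent and uniform on $[0,1)$. After modifications on null sets, the recursion never repeats a label $U_k$ and always ends in $\{0,1\}$.

**Step 2: the representation.** For $v\in\mathcal S$, let $Z_v:=(Z_{v,0},\ldots,Z_{v,N})$, where all coordinates are independent and uniform on $[0,1)$. Run (6) with

$$V_k:=Z_{U_1,k}+\cdots+Z_{U_k,k}\pmod 1,\tag{7}$$

and set $g(\mathbf Z):=W_{N+1}$.

Let $\mathcal G_k$ be generated by all $Z_{v,l}$ with $l\le k$. The variables $W_1,\ldots,W_k$ and $V_1,\ldots,V_{k-1}$ are $\mathcal G_{k-1}$-measurable, and $V_k$ is uniform given $\mathcal G_{k-1}$. Hence the $V_k$ are independent and uniform, and (4)–(5) hold for the new sequence.

Let $\Psi_j(w_1,\ldots,w_j)$ be the mean final value of (6) when it is continued from $(w_1,\ldots,w_j)$ with independent uniform variables. Equation (4) says that $\Psi_j(W_1,\ldots,W_j)=M_j$ a.s.

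**Step 3: conditioning.** Fix $u\in\mathcal S$, and let $\mathcal H$ be generated by $(Z_v,\ v\ne u)$.

For $k<\kappa(u)$, the sum (7) does not involve $Z_u$. Thus $\kappa(u)$ and $W_1,\ldots,W_{\kappa(u)}$ are unchanged when $Z_u$ is set to zero, so they are $\mathcal H$-measurable.

Now work on the event $\{\kappa(u)=j\}\in\mathcal H$. For $k\ge j$, the variable $V_k$ is the sum modulo one of $Z_{u,k}$ and an $(\mathcal H\vee\mathcal G_{k-1})$-measurable variable. Since $Z_{u,k}$ is independent of $\mathcal H\vee\mathcal G_{k-1}$, the variables $V_j,\ldots,V_N$ are independent and uniform given $\mathcal H$. On this event, therefore,

$$\mathbb E[g\mid\mathcal H]=\Psi_j(W_1,\ldots,W_j)=M_j.$$

Consequently, given $\mathcal H$, the output $g$ is Bernoulli with parameter $M_{\kappa(u)}\sim\mu_u$.

For $u=\emptyset$, this parameter is $p$, as required. For any other $u\in\mathcal S$, apply Lemma 1 with $V=Z_{\emptyset,0}$, which is $\mathcal H$-measurable and is not used by the recursion. For $u=[d]$, apply Lemma 1 with $A=\mathcal S$, $q=f$, $M=g$ and the same $V$. □

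## Appendix B Proof of Proposition 1

List $\mathcal S$ as $u_1,\ldots,u_N$ by non-increasing cardinality. Let $U$ be a random subset with $\mathbb P(U=u_j)=w_j$ proportional to $3^j$. Let $Y$ be an independent fair sign, and set $X_i:=Y\,\mathbb 1\{i\notin U\}$. As $U$ is a proper subset, $f(\mathbf X)=\mathbb 1\{Y=1\}$.

The vector $\mathbf X_u$ reveals $Y$ unless $u\subseteq U$. In that case $\mathbf X_u=0$ and $Y$ remains fair. Hence

$$t_j:=1-dS_{u_j}=\mathbb P(u_j\subseteq U).$$

Since $u_j\subseteq u_i$ implies $i\le j$, we have $w_j\le t_j<\frac32w_j$. It follows that

$$\sum_{i<j}t_i<\tfrac34w_j<t_j.\tag{8}$$

For any square-integrable representation, the Hoeffding decomposition $g=\sum_Sg_S(\mathbf Z_S)$ ([9]) gives

$$\mathbb V\big[\mathbb E[g\mid\mathbf Z_A]\big]=\sum_{S\subseteq A}\mathbb V[g_S].\tag{9}$$

Suppose that $g$ serves $u_j$ through $A_j$ for all $j\in J$, and let $A_j^c$ be the complement of $A_j$. By (9), $t_j$ is the share of the variance carried by the sets $S$ that meet $A_j^c$.

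If $A_j^c$ were contained in the union of the $A_i^c$ with $i\in J$ and $i<j$, we would have $t_j\le\sum_{i<j}t_i$, contrary to (8). Each $j\in J$ thus brings a new input, and $g$ has at least $|J|$ inputs. Summing over the representations gives the result. □

## Appendix C Proofs of Proposition 2 and Lemma 2

For Point (i), Equation (9) also holds for vector-valued $g$. The matrices $\mathbb V[g_S]$ then show compatibility. Conversely, write each member as $\sum_{i\in A}G_i$, and take $g=\sum_iZ_i$ with independent $Z_i\sim\mathcal N(0,G_i)$.

For Point (ii), necessity follows from (i). For sufficiency, take the same $g$, shifted by $\mathbb E[f(\mathbf X)]$. Add one uniform input that $g$ ignores, and include it in every set $A$. If $A$ corresponds to $\Sigma_u$, the distribution of $g$ given $\mathbf Z_A$ is $\mathcal N(M,\Sigma-\Sigma_u)$ with $M\sim\mathcal N(\mathbb E[f(\mathbf X)],\Sigma_u)$. The same description holds for $f(\mathbf X)$ given $\mathbf X_u$, so Lemma 1 applies. For $n=1$, the single matrix $G_1=\Sigma$ shows that all the $\Sigma_u$ are compatible.

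For Lemma 2, write $\Sigma_u$ and $\Sigma_v$ as sums of some of the $G_i$, and let $G$ be the sum of their common terms. Then

$$0\preceq G\preceq\Sigma_u,\qquad G\preceq\Sigma_v,\qquad\Sigma_u+\Sigma_v-G\preceq\Sigma.$$

The triangle inequality for the seminorm $\mathbf x\mapsto(\mathbf x^TG\mathbf x)^{1/2}$, applied to $(-s,1)$ and $(-t,1)$, gives

$$|s-t|\sqrt{G_{11}}\le\sqrt{D_u(f_2-sf_1)}+\sqrt{D_v(f_2-tf_1)}.$$

Since $G_{11}\ge D_u(f_1)+D_v(f_1)-\mathbb V[f_1]$, we obtain (3). □

## Appendix D Proof of Theorem 2

We use the following continuity property. For a standard Gaussian vector $\mathbf W$ and a square-integrable $F$, the quantity $\mathbb V[\mathbb E[F(\mathbf W)\mid\Pi\mathbf W]]$ is continuous in the orthogonal projection $\Pi$. Indeed, it is the covariance of $F(\mathbf W)$ and $F(\Pi\mathbf W+(\mathcal I-\Pi)\mathbf W')$, where $\mathbf W'$ is an independent copy of $\mathbf W$. This is continuous in $\Pi$ for bounded continuous $F$. The general case follows by $L^2$ approximation, which is uniform in $\Pi$.

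**Step 1: the inputs.** Take parameters $\delta,\sigma>0$. For $k\ge2$, consider the random polynomial

$$P_k(t):=\sigma\sum_{l=0}^{p_k-2}W_{k,l}\,t^l+S_k\,t^{p_k-1}+S_k'\,t^{p_k}+\sigma^{-1}\sum_{l=p_k+1}^{d_k-1}W_{k,l}\,t^l,$$

where all $S_k,S'_k,W_{k,l}$ are independent standard Gaussian variables. Set $X_j:=P_k(\delta2^j)$ for $j\in b_k$. The inputs in $b_1$ are further independent standard Gaussian variables.

Vandermonde matrices with distinct nodes are invertible. Hence $\mathbf X$ is non-degenerate, and $S_k,S_k'$ are linear functions of $\mathbf X_{b_k}$. All covariances within $b_k$ are positive for $k\ge2$, so (A1) holds.

For $u\in\mathcal M$, define

$$a_{u,k}:=\sum_{j\in u\cap b_k}2^j,\qquad a_u:=\sum_{k=2}^Ka_{u,k},\qquad\mathbf O_u:=\big(S_k+\delta a_{u,k}S_k'\big)_{k=2,\ldots,K}.$$

The integers $a_u$ are distinct.

The variables $\mathbf X_{u\cap b_k}$ have the same linear span as the coefficients of the remainder of $P_k$ modulo $\prod_{j\in u\cap b_k}(t-\delta2^j)$. In that remainder, the coefficient of $t^{p_k-1}$ is $S_k+\delta a_{u,k}S'_k+O(\sigma^{-1})$. For $l\le p_k-2$, the coefficient of $t^l$ divided by $\sigma$ is $W_{k,l}+O(\sigma^{-1})$. Here $\delta$ is fixed and the errors are in $L^2$.

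These limits are linearly independent, so the projections onto the spans converge as $\sigma\to\infty$. The $W_{k,l}$ are independent of $(\mathbf S,\mathbf S')$. Therefore, for every fixed square-integrable function $F$ of $(\mathbf S,\mathbf S')$,

$$D_u(F)\longrightarrow D_u^*(F):=\mathbb V\big[\mathbb E[F\mid\mathbf O_u]\big]\qquad(\sigma\to\infty).\tag{10}$$

**Step 2: a sufficient condition.** Suppose that the numbers $s_u$, $u\in\mathcal M$, are at least $\delta$ apart, and that for all $u\in\mathcal M$,

$$\mathbb V[f_1]\le1,\qquad D_u(f_1)>\tfrac35,\qquad D_u(f_2-s_uf_1)<\delta^2/25.\tag{11}$$

For $u\ne v$, take $s=s_u$ and $t=s_v$ in (3). The left side exceeds $\delta^2/5$, while the right side is less than $4\delta^2/25$. Hence no representation of $(f_1,f_2)$ serves both $u$ and $v$.

By (10), it suffices to establish (11) with $D_u^*$ in place of $D_u$, and to choose $\sigma$ large at the end.

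**Step 3: an exact identity.** Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Consider the two pairs

$$\psi(x)=x,\quad m(x)=1;\qquad\qquad\psi(x)=\operatorname{sign}(x),\quad m(x)=\frac{1-\Phi(|x|)}{\varphi(x)}.$$

In both cases, $m$ is bounded and $m\varphi$ is absolutely continuous with derivative $-\psi\varphi$. For independent standard Gaussian variables $S,S'$ and real $\omega,t$, integration by parts gives

$$\mathbb E[\psi(S)e^{i\omega S}]=i\omega\,\mathbb E[m(S)e^{i\omega S}],\qquad\mathbb E[S'e^{i\omega tS'}]=i\omega t\,\mathbb E[e^{i\omega tS'}].$$

Thus $\mathbb E[(S'm(S)-t\psi(S))e^{i\omega(S+tS')}]=0$ for all $\omega$, that is,

$$\mathbb E[S'm(S)\mid S+tS']=t\,\mathbb E[\psi(S)\mid S+tS'].$$

With all indices ranging over $2,\ldots,K$, define

$$F_1:=\prod_k\psi(S_k),\qquad F_2:=\sum_kS_k'\,m(S_k)\prod_{l\ne k}\psi(S_l).$$

Independence of the blocks yields

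$$\mathbb E[F_2-\delta a_uF_1\mid\mathbf O_u]=0.\tag{12}$$

We have $\mathbb V[F_1]=1$. By the continuity property, $D_u^*(F_1)\to1$ as $\delta\to0$. Fix $\delta$ so that $D_u^*(F_1)>3/4$ for all $u\in\mathcal M$ and for both pairs $(\psi,m)$.

With the first pair, $(F_1,F_2)$ is a polynomial of degree $K-1$ in $\mathbf X$. It satisfies (11) for $D_u^*$ with $s_u=\delta a_u$, which proves (i).

**Step 4: three output values.** Take the second pair, so that $|F_1|\le1$. Let $\bar F_2$ be $F_2$ clipped to $[-C,C]$, where $C$ is so large that $\mathbb E[(F_2-\bar F_2)^2]<\delta^2/25$. Define

$$\alpha_0:=\frac1{20}\Big(1+\frac{\bar F_2}{C}\Big),\qquad\alpha_{\pm1}:=\frac12\Big(1-\alpha_0\pm\frac9{10}F_1\Big).$$

These three functions are non-negative and sum to one. With $h(y):=(y,\ 20C\,\mathbb 1\{y=0\})$, we have

$$\sum_y\alpha_yh(y)=\big(\tfrac9{10}F_1,\ C+\bar F_2\big).$$

Put $s_u:=\frac{10}9\delta a_u$. By the choice of $\delta$ and by (12),

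$$D_u^*\big(\tfrac9{10}F_1\big)>\tfrac{81}{100}\cdot\tfrac34>\tfrac35,\qquad D_u^*\big(C+\bar F_2-s_u\tfrac9{10}F_1\big)=D_u^*(\bar F_2-F_2)<\delta^2/25.\tag{13}$$

It remains to realize the probabilities $\alpha_y$ by a deterministic model. Let $\xi_\nu$ be the fractional part of $\nu S_2'$. Set $Y_\nu:=-1,0,1$ according as $\xi_\nu$ lies in the first, second or third of the consecutive intervals of lengths $\alpha_{-1},\alpha_0,\alpha_1$.

Under the conditional distribution $\mathbb P_o$ given $\mathbf O_u=o$, the variable $S'_2$ has a density. It also has one under the restriction of $\mathbb P_o$ to any event $E$. By the Riemann–Lebesgue lemma, $\mathbb P_o(E,\ \xi_\nu<a)\to a\,\mathbb P_o(E)$ for all $a\in[0,1]$ as $\nu\to\infty$.

It follows that $\mathbb P_o(\xi_\nu<\alpha)\to\mathbb E_o[\alpha]$ for simple $[0,1]$-valued functions $\alpha$. Bracketing extends this to all measurable $[0,1]$-valued $\alpha$. By bounded convergence,

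$$\mathbb E[h(Y_\nu)\mid\mathbf O_u]\longrightarrow\mathbb E\Big[\sum_y\alpha_yh(y)\ \Big|\ \mathbf O_u\Big]\quad\text{in }L^2.$$

Since $\mathbb V[Y_\nu]\le1$ and the inequalities (13) are strict, $h(Y_\nu)$ satisfies (11) for $D_u^*$ when $\nu$ is large.

Fix such a $\nu$. Then fix $\sigma$ large enough for both this model and the model in (i), and define $f(\mathbf X):=Y_\nu$. A representation of $f$ serving two members of $\mathcal M$ would give one of $h\circ f$, contrary to Step 2. This proves (ii).

**Step 5: perturbations.** Let $r$ round a real number to a nearest point of $\{-1,0,1\}$. The bounded models $h\circ r\circ\tilde f$ and $h\circ f$ agree with probability greater than $1-\eta$. The map $\sqrt{D_u}$ is a seminorm dominated by the $L^2$ norm, and $|r\circ\tilde f|\le1$. So (11) holds for $h\circ r\circ\tilde f$ when $\eta$ is small. Polynomials are dense in the $L^2$ space of a Gaussian distribution, which completes (iii).

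Finally, $|\mathcal M|=R_{\min}$ when $p_k=\lfloor d_k/2\rfloor$, and (2) gives equality. □

## Appendix E Proof of Theorem 3

All constants below depend only on $n$.

**Lower bound.** The orthogonal projections of rank $\lfloor n/2\rfloor$ form a compact smooth manifold of dimension $\lfloor n^2/4\rfloor$. A ball of radius $1/4$ in this manifold contains $N\ge c_n\varepsilon^{-\lfloor n^2/4\rfloor}$ projections with

$$36\varepsilon<\|P_i-P_j\|\le1/2\qquad(i\ne j).$$

Let $\mathbf Y,\boldsymbol\zeta_1,\ldots,\boldsymbol\zeta_N$ be independent standard Gaussian vectors in $\mathbb R^n$. Take as inputs $\mathbf Y$ and the groups $\mathbf X_{u_i}:=P_i\mathbf Y+\sqrt\varepsilon\,\boldsymbol\zeta_i$, and let $f(\mathbf X):=\mathbf Y$. Then $\Sigma=\mathcal I$ and $\Sigma_{u_i}=P_i/(1+\varepsilon)$.

Suppose that one representation serves $u_i$ and $u_j$ with accuracy $\varepsilon$, where $i\ne j$. By Proposition 2(i), there are $\mathcal I$-compatible matrices $E,F$ with $\|E-P_i\|\le2\varepsilon$ and $\|F-P_j\|\le2\varepsilon$. Write them with coefficients in $\{0,1\}$. Let $G$ be the sum of the terms used by $E$ only, and $G'$ the sum of those used by $F$ only.

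Since $G\preceq E$ and $G\preceq\mathcal I-F$, we have

$$\|G^{1/2}(\mathcal I-P_i)\|\le\sqrt{2\varepsilon},\qquad\|G^{1/2}P_j\|\le\sqrt{2\varepsilon}.$$

The matrix $\mathcal I-P_i+P_j$ has an inverse of norm at most $2$, so $\|G\|\le32\varepsilon$. The same bound holds for $G'$. Both matrices are positive semi-definite and $E-F=G-G'$, so $\|E-F\|\le32\varepsilon$. This gives $\|P_i-P_j\|\le36\varepsilon$, a contradiction. Hence $N$ representations are needed.

**Upper bound, Step 1: reduction.** Write $\Sigma_u=\Sigma^{1/2}E_u\Sigma^{1/2}$ with $0\preceq E_u\preceq\mathcal I$. Clipping the eigenvalues moves $E_u$ by at most $\varepsilon$ into

$$\mathcal E_\varepsilon:=\{E:\ \varepsilon\mathcal I\preceq E\preceq(1-\varepsilon)\mathcal I\}.$$

Multiplying by $\Sigma^{1/2}$ on both sides turns $\mathcal I$-compatible sets into $\Sigma$-compatible sets. By Proposition 2(i), it suffices to cover $\mathcal E_\varepsilon$ by the stated number of $\mathcal I$-compatible sets.

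**Step 2: compatible neighborhoods.** Fix finitely many matrices $L_i\succeq0$ that sum to $\mathcal I$ and span the symmetric matrices. There is $c\in(0,1/4]$ such that every symmetric $\Delta$ with $\|\Delta\|\le c$ satisfies $\frac12\mathcal I+\Delta=\sum_i\theta_iL_i$ for some $\theta_i\in[0,1]$.

For $E\in\mathcal E_\varepsilon$, put $H=H(E):=E(\mathcal I-E)$ and

$$\mathcal B_c(E):=\{E+H^{1/2}\Delta H^{1/2}:\|\Delta\|\le c\}=\{E':-cH\preceq E'-E\preceq cH\}.$$

The matrices

$$E-\tfrac12H,\qquad\mathcal I-E-\tfrac12H,\qquad H^{1/2}L_iH^{1/2}$$

are positive semi-definite and sum to $\mathcal I$. Using the coefficients $1$, $0$ and $\theta_i$ shows that $\mathcal B_c(E)$ is $\mathcal I$-compatible.

For $E'=E+H^{1/2}\Delta H^{1/2}\in\mathcal B_c(E)$, the matrices $E$ and $H$ commute, so

$$H(E')=H^{1/2}\big[\mathcal I+(\tfrac12\mathcal I-E)\Delta+\Delta(\tfrac12\mathcal I-E)-\Delta H\Delta\big]H^{1/2}.$$

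The bracket is within $c+c^2\le1/2$ of $\mathcal I$. Hence

$$\tfrac12H(E)\preceq H(E')\preceq2H(E).\tag{14}$$

**Step 3: covering.** Consider the measure $\mu(dE):=\det H(E)^{-(n+1)/2}\,dE$. On symmetric matrices, the map $\Delta\mapsto H^{1/2}\Delta H^{1/2}$ has Jacobian $(\det H)^{(n+1)/2}$. By (14), $\mu(\mathcal B_{c/5}(E))$ is thus bounded below by a positive constant. Also, $\mathcal B_{c/5}(E)\subseteq\mathcal E_{\varepsilon/2}$, because $H\preceq E$ and $H\preceq\mathcal I-E$.

Choose a maximal family of points $E_i\in\mathcal E_\varepsilon$ whose sets $\mathcal B_{c/5}(E_i)$ are disjoint. It has $O(\mu(\mathcal E_{\varepsilon/2}))$ members. For any $E\in\mathcal E_\varepsilon$, the set $\mathcal B_{c/5}(E)$ meets some $\mathcal B_{c/5}(E_i)$. Then (14) gives $H(E)\preceq4H(E_i)$, and so

$$\pm(E-E_i)\preceq\tfrac c5\big(H(E)+H(E_i)\big)\preceq cH(E_i).$$

The compatible sets $\mathcal B_c(E_i)$ therefore cover $\mathcal E_\varepsilon$.

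**Step 4: the volume.** In terms of the eigenvalues, $\mu$ has density proportional to

$$\prod_{i<j}|\lambda_i-\lambda_j|\ \prod_i\big(\lambda_i(1-\lambda_i)\big)^{-(n+1)/2}.$$

Split the integral according to the number $a$ of eigenvalues below $1/2$, and bound the factors linking the two groups by one. Within each group, sort the distances to the nearest endpoint of $[0,1]$ as $x_1\le x_2\le\cdots$, and use $x_j-x_i\le x_j$. This gives

$$\mu(\mathcal E_{\varepsilon/2})=O\Big(\sum_{a=0}^nJ_aJ_{n-a}\Big),\qquad J_a:=\int_{\varepsilon/2\le x_1\le\cdots\le x_a\le1}\ \prod_{j=1}^ax_j^{\,j-(n+1)/2}\,\frac{dx_j}{x_j},$$

with $J_0=1$. Put $T:=\log(2/\varepsilon)$ and substitute $x_j=\exp(-z_j-\cdots-z_a)$. Then

$$J_a=\int_{z_i\ge0,\ \sum z_i\le T}\exp\Big(\sum_{i=1}^a\gamma_iz_i\Big)\,dz,\qquad\gamma_i:=\frac{i(n-i)}2\le\gamma:=\frac{\lfloor n^2/4\rfloor}2.$$

For $a\ge1$, let $i_0\le a$ maximize $\gamma_i$. Replacing $\gamma_{i_0}$ with $\gamma>0$ and integrating first in $z_{i_0}$ yields

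$$J_a\le\frac{e^{\gamma T}}{\gamma}\prod_{i\le a,\ i\ne i_0}\int_0^Te^{-(\gamma-\gamma_i)z}\,dz.$$

Each factor is bounded by a constant unless $\gamma_i=\gamma$, in which case it equals $T$. Such a factor occurs only if $n$ is odd and $a>n/2$, and then exactly once. At most one of $a$ and $n-a$ exceeds $n/2$. Hence $\mu(\mathcal E_{\varepsilon/2})$ is $O(e^{2\gamma T})$ for even $n$ and $O(Te^{2\gamma T})$ for odd $n$, which is the stated bound. □

## References

[1] Arieli, I., Babichenko, Y., Sandomirskiy, F. and Tamuz, O. (2021). Feasible joint posterior beliefs. *Journal of Political Economy* **129** 2546–2594.

[2] Bertschinger, N. and Rauh, J. (2014). The Blackwell relation defines no lattice. *IEEE International Symposium on Information Theory* 2479–2483.

[3] Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* **24** 265–272.

[4] Brooks, B., Frankel, A. and Kamenica, E. (2022). Information hierarchies. *Econometrica* **90** 2187–2214.

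[5] de Bruijn, N. G., van Ebbenhorst Tengbergen, C. and Kruyswijk, D. (1951). On the set of divisors of a number. *Nieuw Archief voor Wiskunde* **23** 191–193.

[6] Busch, P. (1986). Unsharp reality and joint measurements for spin observables. *Physical Review D* **33** 2253–2261.

[7] Covington, C. T. and Miller, J. W. (2026). Order invariance of the generalized Rosenblatt transform on standard Borel spaces. arXiv:2610.38818.

[8] Dubins, L. E. (1968). On a theorem of Skorohod. *Annals of Mathematical Statistics* **39** 2094–2097.

[9] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics* **9** 586–596.

[10] Ehre, M., Papaioannou, I. and Straub, D. (2023). Variance-based reliability sensitivity with dependent inputs using failure samples. arXiv:2306.10279.

[11] He, K., Sandomirskiy, F. and Tamuz, O. (2021). Private private information. arXiv:2112.14356.

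[12] Heinosaari, T., Miyadera, T. and Ziman, M. (2016). An invitation to quantum incompatibility. *Journal of Physics A* **49** 123001.

[13] Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.

[14] Lamboni, M. (2021). On dependent generalized sensitivity indices and asymptotic distributions. arXiv:2104.12938. Revised under the title *On dependency models and dependent generalized sensitivity indices*; our numbering refers to the earlier version.

[15] Lamboni, M. and Kucherenko, S. (2021). Multivariate sensitivity analysis and derivative-based global sensitivity measures with dependent variables. *Reliability Engineering & System Safety* **212** 107519.

[16] Mara, T. A., Tarantola, S. and Annoni, P. (2015). Non-parametric methods for global sensitivity analysis of model output with dependent inputs. *Environmental Modelling & Software* **72** 173–183.

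[17] Rüschendorf, L. and de Valk, V. (1993). On regression representations of stochastic processes. *Stochastic Processes and their Applications* **46** 183–198.

[18] Shamir, A. (1979). How to share a secret. *Communications of the ACM* **22** 612–613.

[19] Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability* **2** 583–602.
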